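# A short proof of the almost complete rate of the trimmed local linear estimator, under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the local linear estimator of the trimmed regression of a right-censored response on a functional covariate, for independent observations. Its almost complete rate of convergence was stated in [S], but that statement is false as printed. We give a short proof of the rate after correcting a sign, assuming that the censoring weights are bounded and that the target is a well-separated minimizer of the conditional risk. Examples show that none of these three changes can be omitted. Without separation, and with weights bounded only near the target, the same proof gives the rate for a local minimizer.

## 1. Introduction

Local linear smoothing with a functional covariate was developed in [2] and [3]; see [13] for recent work on dependent data. Robust regression with a censored response and a functional covariate is treated in [1]. The closest predecessor of [S] is the robust local linear estimator of [4].

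Theorem 3.1 of [S] states an almost complete rate for the estimator based on the trimmed square loss. Its proof bounds the score at the target, linearizes the score uniformly by a covering argument, and applies a lemma on monotone estimating equations of the kind used in [11]. However, the trimmed score is neither monotone, as that lemma requires, nor Lipschitz, as the covering step requires. The convexity method of [9] is also unavailable.

The printed theorem is in fact false, so it cannot be proved verbatim. We prove its conclusion, for the same estimator, after the three changes listed in the abstract. We use only part of its smoothness assumptions, and we include the Kaplan–Meier error, which [S] does not estimate.

Our proof works with the loss instead of the score. Finitely many lines cut the parameter plane into cells on which the criterion is nearly constant. Each vertex of a cell depends on at most two observations, so Bernstein's inequality applies at that vertex. One union bound then gives consistency and the rate together. No linearization, empirical process bound or separate consistency proof is needed.

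The ingredients are classical. Comparing quadratic growth of the risk with its fluctuations is the usual route to rates for M-estimators ([14, Section 3.2]; see [15] for a recent non-convex treatment). Conditioning on the few observations that determine a candidate is the sample compression idea of [12]. Our estimate of the weights uses redistribution of mass [6] and a discrete form of the martingale in [7]; related bounds up to large order statistics appear in [8].

Section 2 defines the estimator and Section 3 states the result. Section 4 gives the counterexamples, Section 5 the proofs, and Section 6 concludes.

## 2. The trimmed local linear estimator

Let $(X_i,Y_i)$ be i.i.d. copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space and $Y$ has a continuous distribution. The censoring times $C_i$ are i.i.d., independent of these pairs, with continuous survival function $\bar G$. We observe $X_i$, $T_i=\min(Y_i,C_i)$ and $\delta_i=\mathbf 1_{\{Y_i\le C_i\}}$.

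Let $T_{(1)}<\dots<T_{(n)}$ be the order statistics, and let the subscript $[j]$ denote the observation of rank $j$. The Kaplan–Meier estimator [10] and the true and estimated weights are
$$\bar G_n(t)=\prod_{j:\,T_{(j)}\le t}\Big(1-\frac{1-\delta_{[j]}}{n-j+1}\Big),\qquad w_i=\frac{\delta_i}{\bar G(T_i)},\qquad \hat w_i=\frac{\delta_i}{\bar G_n(T_i-)} .$$
The left limit only avoids a division by zero at the largest observation. In [S] the argument of the denominators is printed as $t$. We read it as $T_i$; Remark 5.3 covers the other reading.

For a trimming level $q>0$, put $\psi(y)=y\mathbf 1_{\{|y|<q\}}$ and $\rho(y)=\frac12\min(y^2,q^2)$. The loss $\rho$ is bounded and $q$-Lipschitz. Define
$$\Gamma(x',t)=E[w_1\psi(T_1-t)\mid X_1=x'],\qquad R(x',t)=E[w_1\rho(T_1-t)\mid X_1=x'].$$
Since $E[w_1\mid X_1]\le1$, Fubini's theorem gives
$$R(x',t+s)-R(x',t)=-\int_0^s\Gamma(x',t+r)\,dr. \tag{2.1}$$

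Fix $x\in\mathcal F$. The trimmed regression $\theta_x$ is a solution of $\Gamma(x,\theta_x)=0$. Its estimator is $\hat\theta_x=\hat a$, where $(\hat a,\hat b)$ minimizes
$$\sum_{i=1}^n\hat w_i\,\rho\big(T_i-a-b\beta(X_i,x)\big)K_i,\qquad K_i=K\big(h^{-1}\Delta(x,X_i)\big). \tag{2.2}$$
Here $K\ge0$ is a kernel, $h=h_n$ is a bandwidth, and $\beta,\Delta$ are known functions with $|\Delta|=d$. A minimizer exists, because (2.2) is the minimum of finitely many nonnegative quadratic polynomials.

## 3. Assumptions and main result

Write $B(x,r)=\{x':d(x,x')\le r\}$ and $\phi_x(r)=P(X\in B(x,r))$. The letters $c,L$ denote positive constants that may change from line to line. A property holds *almost completely* (a.co.) if the probabilities that it fails are summable in $n$.

**(H1)** $\phi_x(r)>0$ for all $r>0$, and for $t\in(-1,1)$ the following limit exists:
$$\Phi_x(t)=\lim_{r\to0}P\big(-r\le\Delta(x,X)\le tr\big)/\phi_x(r).$$

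**(H2)** $\Gamma(x,\cdot)$ is differentiable at $\theta_x$. There are $A,b_1>0$ such that, for $x'$ near $x$ and $|t-\theta_x|\le A$,
$$|\Gamma(x',t)-\Gamma(x,t)|\le L\,d(x,x')^{b_1}.$$

**(H3)** $\sup_{x'\in B(x,r)}|\beta(x',x)-\Delta(x,x')|=o(r)$ as $r\to0$.

**(H4)** $K$ vanishes outside $[-1,1]$ and is differentiable on $[-1,1]$, with integrable derivative. The following matrix is positive definite:
$$D=\Big(K(1)-\int_{-1}^1\big(t^{j+k}K(t)\big)'\,\Phi_x(t)\,dt\Big)_{j,k\in\{0,1\}}.$$

**(H5)** $h\to0$ and $\log n/(n\phi_x(h))\to0$.

These are the hypotheses of [S], with the unused parts of (H2) and (H3) removed. We read $\Phi_x$ as a limiting distribution function, and we place the absolute value in (H3) around the difference. The moment formula in the proof of Lemma 5.3 of [S] requires both readings.

We set
$$v=-\partial_t\Gamma(x,\theta_x).$$
The minus sign is missing in [S]. By (2.1), the condition $\partial_t\Gamma(x,\theta_x)>0$ printed there makes $\theta_x$ a strict local *maximum* of the risk.

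We also use the following conditions.

**(H6)** $w_1\le L$ almost surely.

**(H6′)** $w_1\le L$ almost surely on $\{|T_1-\theta_x|\le q+A\}$.

**(H7)** For each $\varepsilon>0$ there is $\kappa>0$ such that $R(x',t)\ge R(x',\theta_x)+\kappa$ for all $x'$ near $x$ and all $|t-\theta_x|\ge\varepsilon$.

Condition (H6) is the usual requirement that $\bar G$ be positive at the upper end of the support of $Y$. Its weaker form (H6′) is used tacitly in [S], where the weighted score is taken to be bounded. Condition (H7) specifies which zero of $\Gamma(x,\cdot)$ is being estimated.

**Theorem 3.1.** *Assume (H1)–(H5) and $v>0$.*

*(a) Under (H6) and (H7), there is a constant $M$ such that, almost completely, every minimizer $(\hat a,\hat b)$ of (2.2) over $\mathbb R^2$ satisfies*
$$\max\big(|\hat a-\theta_x|,\ h|\hat b|\big)\le M\Big(h^{b_1}+\sqrt{\frac{\log n}{n\phi_x(h)}}\Big). \tag{3.1}$$

*(b) Under (H6′), without (H6) or (H7), there is $\eta>0$ such that the same holds for every minimizer of (2.2) over $\{|a-\theta_x|\le\eta,\ h|b|\le\eta\}$.*

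For any $b_2>0$, (3.1) implies the conclusion stated in [S]:
$$|\hat\theta_x-\theta_x|=O\big(h^{\min(b_1,b_2)}\big)+O_{a.co.}\Big(\sqrt{\frac{\log n}{n\phi_x(h)}}\Big).$$

**Remark 3.2.** If (H2) holds for every $A$, then (H7) reduces to uniqueness of the minimizer. More precisely, suppose that:

- $R(x',t)=E[\rho(Y-t)\mid X=x']$, as is the case when $\bar G(Y)>0$ under the conditional laws;
- $\Gamma(x',t)\to\Gamma(x,t)$ as $x'\to x$, for each $t$;
- $\theta_x$ is the unique minimizer of $R(x,\cdot)$.

The functions $m_{x'}=q^2/2-R(x',\cdot)$ are nonnegative, $q$-Lipschitz, vanish at infinity, and all have integral $2q^3/3$. By (2.1) and bounded convergence, $\liminf_{x'\to x} m_{x'}(t)\ge m_x(t)-m_x(s)$ for all $s$. Letting $s\to\infty$ gives $\liminf m_{x'}(t)\ge m_x(t)$. Scheffé's argument now yields $m_{x'}\to m_x$ in $L^1$. By the Lipschitz bound the convergence is uniform, and (H7) follows.

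## 4. Examples

This section is not used in the proofs. Take $\mathcal F=\mathbb R$, $x=0$, $\Delta(x,x')=\beta(x',x)=x'-x$, $K=\mathbf 1_{[-1,1]}$, $q=1$ and $h=(\log n)^2/n$. Let $X$ be uniform on $[-1,1]$, and let $Y$ be independent of $X$, with law
$$\tfrac23\,\mathrm{Unif}\big[-\tfrac14,\tfrac14\big]+\tfrac13\,\mathrm{Unif}\big[\tfrac74,\tfrac94\big].$$
Then (H1) and (H3)–(H5) hold, with $\phi_x(h)=h$ and $D=\mathrm{diag}(1,1/3)$. In both examples below,
$$\Gamma(x',t)=\begin{cases}-\frac23t,&|t|\le\frac34,\\ \frac23\big[(t-\frac14)^2-1\big]+\frac13\big[1-(\frac74-t)^2\big],&\frac34\le t\le\frac54,\\ \frac13(2-t),&|t-2|\le\frac34.\end{cases}$$
Moreover, $\Gamma\ge0$ for $t<0$ and $\Gamma\le0$ for $t>2$. On $[\frac34,\frac54]$ it increases from $-\frac12$ to $\frac14$ with positive derivative, so it has one zero $t^*$ there. Since $R(x',0)<R(x',2)$, condition (H7) holds with $\theta_x=0$.

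### 4.1. The sign and the identification condition

Let $C_i$ be uniform on $[10,11]$, so that all weights equal $1$. Theorem 3.1(a) gives $\hat\theta_x\to0$ almost completely.

Near $t^*$ and near $2$, both $\Gamma$ and $E\psi^2(Y-t)$ are polynomials in $t$ that do not depend on $x'$. The full smoothness assumption of [S] therefore holds at both points.

The solution $\theta_x=t^*$ satisfies every printed hypothesis of Theorem 3.1 of [S], including $\partial_t\Gamma>0$, and the conclusion fails. The solution $\theta_x=2$ satisfies (H1)–(H6) and $v>0$, and the conclusion fails again. Thus the sign must be corrected, and (H7) cannot be omitted from part (a).

### 4.2. Unbounded weights

Now let $C_i$ be uniform on $[\frac74,\frac94]$ and take $\theta_x=0$. All hypotheses of part (a) hold except (H6). Put $N=nh=(\log n)^2$. Call observation $i$ *heavy* if $|X_i|\le h$, $\delta_i=1$ and $N^{-2}\le\bar G(T_i)\le2N^{-2}$. For each sign of $X_i$, this has probability $hN^{-4}/4$.

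For $i\ne j$, consider the event that $i$ and $j$ are heavy, $X_i<0<X_j$, and $\sum_{k\ne i,j}w_kK_k\le2N$. The last condition has probability at least $1/2$ by Markov's inequality. For large $n$ these events are disjoint, so their union has probability at least $cN^{-6}$.

Almost completely, at least $cnN^{-4}$ observations satisfy $\bar G(T_k)<N^{-2}$. On the union above, (5.5) below then gives $w_k/2\le\hat w_k\le2w_k$ whenever $|X_k|\le h$, except on an event of summable probability.

The horizontal line at height $9/4$ then has criterion $O(N)$. A line missing either heavy point by at least $1$ has criterion at least $N^2/8$. Hence every minimizer passes within $1$ of both heavy points. These lie on opposite sides of $x=0$, so $\hat a>1$. Since $\sum_n(\log n)^{-12}=\infty$, we obtain $\sum_nP(\hat\theta_x>1)=\infty$. Thus (H6) cannot be omitted from part (a).

## 5. Proofs

We use Bernstein's inequality [5, Chapter 2]: if the $Z_i$ are independent and centered, $|Z_i|\le B$ and $\sum EZ_i^2\le\sigma^2$, then for $t>0$,
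$$P\Big(\sum Z_i\ge t\Big)\le\exp\Big(-\frac{t^2}{2\sigma^2+2Bt/3}\Big).$$

Throughout, $n$ is large. Put
$$\phi=\phi_x(h),\qquad r_n=\sqrt{\frac{\log n}{n\phi}},\qquad J_i=\mathbf 1_{\{X_i\in B(x,h)\}},\qquad e_i=T_i-\theta_x,\qquad z_i=\Big(1,\frac{\beta(X_i,x)}h\Big).$$
We use the parameter $u=(a-\theta_x,hb)$, with the maximum norm $\|u\|$. Write $\langle u\rangle=\min(\|u\|,1)$, and $\langle s\rangle=\min(|s|,1)$ for real $s$. Define
$$\ell_i(u)=K_i\{\rho(e_i-u\cdot z_i)-\rho(e_i)\},\qquad S(u)=\sum_i\hat w_i\ell_i(u),\qquad\mu(u)=E[w_1\ell_1(u)].$$
Minimizing (2.2) amounts to minimizing $S$, and $S(0)=0$.

Choose $0<s_0\le\min(A,1)$ such that $-\Gamma(x,\theta_x+t)/t\ge v/2$ for $0<|t|\le s_0$. We prove both parts together, taking $\eta=\infty$ in (a) and $\eta=s_0/3$ in (b).

By (H3), $|u\cdot z_i|\le3\|u\|$ when $J_i=1$. In case (b), therefore, $\ell_i(u)=0$ whenever $\|u\|\le\eta$ and $|e_i|>q+A$. Since $\rho$ is bounded and Lipschitz, in both cases
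$$|w_i\ell_i(u)|\le LJ_i\langle u\rangle\qquad\text{for }\|u\|\le\eta. \tag{5.1}$$

**Lemma 5.1.** *For $\|u\|\le\eta$, we have $\mu(u)\ge\phi\langle u\rangle\big(c\langle u\rangle-Lh^{b_1}\big)$.*

*Proof.* Let $u\ne0$. By (2.1) and (H2), for $x'\in B(x,h)$ and $|s|\le s_0$,
$$R(x',\theta_x+s)-R(x',\theta_x)\ge c\langle s\rangle^2-Lh^{b_1}\langle s\rangle .$$
In case (a), (H7) extends this inequality to all $s$. In both cases it thus applies with $x'=X_1$ and $s=u\cdot z_1$ when $J_1=1$. For this $s$,
$$\frac{|s|}{3\|u\|}\langle u\rangle\le\langle s\rangle\le3\langle u\rangle .$$
Multiplying by $K_1$ and taking expectations gives
$$\mu(u)\ge c\langle u\rangle^2\,\frac{E[K_1(u\cdot z_1)^2]}{\|u\|^2}-Lh^{b_1}\phi\langle u\rangle. \tag{5.2}$$

Let $U=\Delta(x,X_1)/h$ and $g(t)=t^jK(t)$, with $j\in\{0,1,2\}$. Integration by parts gives
$$E[g(U)\mid J_1=1]=g(1)-\int_{-1}^1g'(t)\,P(U\le t\mid J_1=1)\,dt.$$
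By (H1) and dominated convergence, these quantities tend to the entries of $D$. By (H3), $z_1=(1,U)+o(1)$ uniformly on $\{J_1=1\}$. Hence $\phi^{-1}E[K_1z_1z_1^{\top}]\to D$. By (H4), the fraction in (5.2) is at least $c\phi$. ∎

The next lemma is needed only because $\bar G$ is estimated.

**Lemma 5.2.** *We have $\sum_i\hat w_i\le n$. Almost completely, for all $I\subset\{1,\dots,n\}$ simultaneously,*
$$\sum_{i\in I}|\bar G(T_i)\hat w_i-\delta_i|\le L\big(\sqrt{|I|\log n}+\log n\big). \tag{5.3}$$

*Proof.* Put $n_j=n-j+1$, $P_0=1$ and $P_j=\bar G_n(T_{(j)})$. Checking the two values of $\delta_{[j]}$ gives $\hat w_{[j]}=n_j/P_{j-1}-n_{j+1}/P_j$ for $j<n$. Also $\hat w_{[n]}\le1/P_{n-1}$. Summing,
$$\sum_{j>k}\hat w_{[j]}\le\frac{n-k}{P_k}\qquad(0\le k<n). \tag{5.4}$$
The case $k=0$ is the first assertion.

Let $\Lambda=-\log\bar G$ and $T_{(0)}=-\infty$. Let $\mathcal G_j$ be generated by all the $Y_i$ and by the labels, values and indicators of the $j$ smallest $T_i$. Given $\mathcal G_{j-1}$, the variables $\Lambda(C_i)-\Lambda(T_{(j-1)})$ of the $n_j$ remaining individuals are independent standard exponentials. Taking minima over these individuals, set
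$$E_j=n_j\{\Lambda(\min C_i)-\Lambda(T_{(j-1)})\},\qquad a_j=n_j\{\Lambda(\min Y_i)-\Lambda(T_{(j-1)})\}.$$
Then $E_j$ is conditionally standard exponential, and $a_j\in[0,\infty]$ is $\mathcal G_{j-1}$-measurable. Almost surely,
$$\xi_j:=1-\delta_{[j]}-n_j\{\Lambda(T_{(j)})-\Lambda(T_{(j-1)})\}=\mathbf 1_{\{E_j<a_j\}}-\min(E_j,a_j).$$
Both terms on the right have conditional mean $1-e^{-a_j}$, and $|\xi_j|\le1+E_j$. The inequality $e^y\le1+y+y^2e^{|y|}$ therefore gives $E[e^{s\xi_j}\mid\mathcal G_{j-1}]\le e^{Ls^2}$ for $|s|\le1/2$.

Let $m=\lceil\log n\rceil$, $k\le n-m$ and $W_k=\sum_{j\le k}\xi_j/n_j$. Note that $\sum_{j\le k}n_j^{-2}\le1/(n-k)$. With $s=\frac12\sqrt{(n-k)\log n}$, successive conditioning gives $Ee^{\pm sW_k}\le n^{L}$. By Markov's inequality, $|W_k|\le L\sqrt{\log n/(n-k)}$ outside an event of probability $2n^{-3}$.

Since $|\log(1-y)+y|\le y^2$ on $[0,\frac12]$, the quantity $\log(\bar G(T_{(k)})/P_k)$ differs from $W_k$ by at most $1/(n-k)$. Hence, almost completely,
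$$\Big|\frac{\bar G(T_{(k)})}{P_k}-1\Big|\le L\sqrt{\frac{\log n}{n-k}}\qquad\text{for all }1\le k\le n-m. \tag{5.5}$$

The term of rank $k\le n-m$ in (5.3) equals $\delta_{[k]}$ times the left side of (5.5). These terms contribute at most
$$L\sqrt{\log n}\sum_{l=1}^{|I|}l^{-1/2}\le2L\sqrt{|I|\log n}.$$
By (5.4) and (5.5), the last $m$ ranks contribute at most $m+m\bar G(T_{(n-m)})/P_{n-m}\le Lm$. ∎

**Proof of Theorem 3.1.** Put $\varepsilon_n=h^{b_1}+r_n$, which tends to $0$, and let
$$\mathcal U=\{u:\ M\varepsilon_n\le\|u\|\le\eta\},$$
with $M$ to be chosen. No constant below depends on $M$. A minimizer satisfies $S\le S(0)=0$, so it suffices to show that $S>0$ on $\mathcal U$ almost completely.

*Step 1: reduction to vertices.* In the $u$-plane draw the lines
$$e_i-u\cdot z_i=kq/n\qquad(1\le i\le n,\ k\in\mathbb Z,\ |k|\le n).$$
Add the lines $u_1=\pm M\varepsilon_n$ and $u_2=\pm M\varepsilon_n$, and, if $\eta<\infty$, the lines $u_1=\pm\eta$ and $u_2=\pm\eta$.

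These lines cut the plane into closed convex cells, and $\mathcal U$ is a union of cells. Each cell lies on one side of a horizontal line and of a vertical line. It therefore contains no whole line, and so it has a vertex.

On a cell, each residual $e_i-u\cdot z_i$ stays in an interval of length $q/n$, or in a half-line where $\rho$ is constant. Since $\sum\hat w_i\le n$, the function $S$ varies by at most $q^2\sup K$ on the cell. It is thus enough to show that $S(V)>q^2\sup K$ at every vertex $V\in\mathcal U$.

*Step 2: a bound at all vertices.* Fix $u$ with $\|u\|\le\eta$. By (5.1), the variables $w_i\ell_i(u)$ are bounded by $L\langle u\rangle$ and have variance at most $L\phi\langle u\rangle^2$. Since $\log n\le n\phi$, Bernstein's inequality shows that, for a large enough $L$ not depending on $u$,
$$\sum_iw_i\ell_i(u)\ge n\mu(u)-Ln\phi r_n\langle u\rangle \tag{5.6}$$
fails with probability at most $n^{-6}$.

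Now fix the labels of two lines. Their intersection point $V$, when they are not parallel, depends on at most two observations. Condition on these observations and, if $V\in\mathcal U$, apply the same bound to the others. The omitted terms and their means are $O(\langle V\rangle)$, and $n\phi r_n\ge1$. So, with a larger $L$, the probability that $V\in\mathcal U$ and (5.6) fails at $V$ is again at most $n^{-6}$.

There are $O(n^4)$ pairs of lines. Hence, almost completely, (5.6) holds at every vertex in $\mathcal U$.

*Step 3: conclusion.* By Bernstein's inequality and (H5), $\sum J_i\le2n\phi$ almost completely. We have $\hat w_i-w_i=w_i(\bar G(T_i)\hat w_i-\delta_i)$. Thus (5.1) and (5.3), with $I=\{i:J_i=1\}$, give almost completely
$$\Big|S(u)-\sum_iw_i\ell_i(u)\Big|\le Ln\phi r_n\langle u\rangle\qquad\text{for all }\|u\|\le\eta .$$
Combining this with (5.6) and Lemma 5.1, we find constants $c_0,L_0>0$ such that, almost completely, every vertex $V\in\mathcal U$ satisfies
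$$S(V)\ge n\phi\langle V\rangle\big(c_0\langle V\rangle-L_0\varepsilon_n\big).$$
Take $M=(L_0+1)/c_0$. Since $\langle V\rangle\ge M\varepsilon_n$,
$$S(V)\ge Mn\phi\,\varepsilon_n^2\ge M\log n>q^2\sup K .$$
By Step 1, the proof is complete. ∎

**Remark 5.3.** If $\bar G$ is known, take $\hat w_i=w_i$. Lemma 5.2 is then unnecessary, because every term that does not vanish identically on $\{\|u\|\le\eta\}$ has $w_i\le L$. The same applies if the denominators in [S] are read literally, as a positive factor common to all observations. That factor cancels, so one takes $w_i=\hat w_i=\delta_i$, and (H6) is automatic.

Finally, suppose $v<0$, which is the sign printed in [S]. The same proof applied to $-\rho$ gives part (b) with maximizers in place of minimizers.

## 6. Conclusion

The rate stated in [S] holds for every global minimizer once the sign is corrected, the weights are bounded and the target is identified by (H7). None of these changes can simply be dropped. For a local minimizer, the corrected sign and locally bounded weights suffice. Both statements follow from a lower bound on the mean loss, an estimate of the Kaplan–Meier weights, and one union bound over vertices.

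## References

[S] The paper under discussion, on local linear estimation of the trimmed regression of a censored scalar response given a functional covariate; Theorem 3.1 and Lemmas 5.1–5.3.

[1] L. Ait Hennani, M. Lemdani, E. Ould Saïd, Robust regression analysis for a censored response and functional regressors, *J. Nonparametr. Stat.* 31 (2019), 221–243.

[2] A. Baíllo, A. Grané, Local linear regression for functional predictor and scalar response, *J. Multivariate Anal.* 100 (2009), 102–111.

[3] J. Barrientos-Marin, F. Ferraty, P. Vieu, Locally modelled regression and functional data, *J. Nonparametr. Stat.* 22 (2010), 617–632.

[4] F. Belarbi, S. Chemikh, A. Laksaci, Local linear estimate of the nonparametric robust regression in functional data, *Statist. Probab. Lett.* 134 (2018), 128–133.

[5] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

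[6] B. Efron, The two sample problem with censored data, *Proc. Fifth Berkeley Symp.* 4 (1967), 831–853.

[7] R. D. Gill, *Censoring and Stochastic Integrals*, Mathematical Centre Tracts 124, Amsterdam, 1980.

[8] E. Giné, A. Guillou, Laws of the iterated logarithm for censored data, *Ann. Probab.* 27 (1999), 2042–2067.

[9] N. L. Hjort, D. Pollard, Asymptotics for minimisers of convex processes, preprint, 1993.

[10] E. L. Kaplan, P. Meier, Nonparametric estimation from incomplete observations, *J. Amer. Statist. Assoc.* 53 (1958), 457–481.

[11] R. Koenker, Q. Zhao, Conditional quantile estimation and inference for ARCH models, *Econometric Theory* 12 (1996), 793–813.

[12] N. Littlestone, M. Warmuth, Relating data compression and learnability, technical report, University of California, Santa Cruz, 1986.

[13] D. H. Matsuoka, H. da Silva Torrent, Strong consistency of the local linear estimator for a generalized regression function with dependent functional data, arXiv:2603.04690, 2026.

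[14] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[15] *Finite-sample concentration of the minimizers of nonconvex empirical risks*, arXiv:2612.12755, 2026.
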